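# Optimal Linear Constraints for Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much $m\le s$ exact linear equality constraints can reduce the worst-case error in estimating an $s$-sparse vector in $\mathbb R^p$, when the constraint matrix is chosen optimally but without knowledge of the vector. For orthogonal Gaussian regression with unit noise and $p/s\to\infty$, the smallest minimax risk is asymptotic to $2(s-m)\log\{p/(s-m)\}$ if $s-m\to\infty$, and to $2\log s$ if $m=s\to\infty$. We also find the optimal order, for every $1\le m\le s$ and every sample size $n$, in generalized linear models. Here we assume well-conditioned sub-Gaussian covariates of known distribution, a bounded variance function, coefficients in the unit ball, and $p/s$ above an absolute constant. With $s$ suitable constraints, $n\gg\log(2s)$ observations then suffice however large $p$ is. The lower bounds hold for every real matrix. The upper bounds use a very badly scaled matrix and make no claim of computational efficiency. Finally, in the orthogonal model with $s,p/s\to\infty$, no choice of at most $s$ constraints improves the leading term of the worst-case risk of the lasso.

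**Keywords:** Linear constraints; Minimax risk; Constrained lasso; Determinantal measures; List decoding

## 1. Introduction

Consider $n$ observations from a generalized linear model (GLM), in which the response $Y$, given predictors $X=x\in\mathbb R^p$, has density

$$\exp\{(y\,x^T\beta-\psi(x^T\beta))/\phi\}\tag{1}$$

with respect to a fixed measure. The vector $\beta$ is $s$-sparse, meaning that it has at most $s$ nonzero entries. Gaussian regression with an orthogonal design reduces, after rescaling, to

$$y=\beta+z,\qquad z\sim N(0,\mathbf I_p).\tag{2}$$

As $p/s\to\infty$, the minimax squared error in (2) is $(2+o(1))s\log(p/s)$, and the lasso attains it (Donoho *et al.*, 1992; Johnstone, 2019). Raskutti *et al.* (2011) give the corresponding rates for regression. Candès and Davenport (2013) show that optimizing a normalized noisy design cannot remove the logarithm.

Now suppose we also know that $C\beta=b$, where $C$ has $m\le s$ rows. James, Paulson and Rusmevichientong (2013) impose these constraints on the lasso, as part of their penalized and constrained (PAC) method. Assuming that $C$ has $m$ independent columns within the support of $\beta$, they bound the squared error by a multiple of

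$$\max\{s-m,\,m\}\,\frac{\log p}{n}.\tag{3}$$

This saves at most a factor of two. They attribute the term $m$ to model selection, and argue that even $m=s$ constraints leave $\binom ps$ candidate supports and so require $n$ of order $s\log p$. Later work includes inference for compositional regression (Shi *et al.*, 2016) and the exact minimax risk under affine constraints without sparsity (Sankaranarayanan *et al.*, 2025). We know of no published result that determines the best rate over all constraint matrices.

In this article we determine that rate. Throughout, $1\le m\le s\le p$ and

$$k=s-m,\qquad h=k\log(p/k)\quad(h=0\text{ if }k=0).$$

Our answer has three parts.

**Constraints That Remove the Term $m$:** We construct one matrix for which the minimax risk in (2) is at most $(2+o(1))(h+\log m)$ for every $b$, as $p/s$ and $h+\log m$ diverge. Up to the term $\log m$, constraints fixed in advance are thus as useful as being told the positions and values of $m$ nonzero coefficients. At $m=s$ the dependence on $p$ disappears. The construction combines geometrically scaled columns with a property of generic matrices from coding theory (Dau *et al.*, 2014; Brakensiek *et al.*, 2023). Unequal scales have been used before to assist support recovery (Fletcher *et al.*, 2012). Here the coefficients have arbitrary magnitudes and can undo any scaling of the columns, which is the main difficulty.

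**Lower Bounds for Every Matrix:** In the same limit, no matrix achieves worst-case risk below $(2-o(1))\max\{h,\log m\}$. The closest earlier work we know is Giryes *et al.* (2015), who pack the sparse vectors in the ranges of two particular operators, one Gaussian and one of finite differences. Our bound covers every subspace of codimension $m$ and has the sharp constant. The same constructions give matching orders in (1), under the assumptions of Section 4.

**No Gain for the Constrained Lasso:** In (2), with $s,p/s\to\infty$, PAC has worst-case risk at least $(2-o(1))s\log(p/s)$ for every $C$, even with oracle tuning. The gain from well-chosen constraints therefore requires a different estimator.

Section 2 gives two examples. Section 3 describes the geometry of the sparse solutions of $C\beta=b$, and Section 4 states the error bounds. We conclude in Section 5. Proofs are in the appendices.

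## 2. Motivating Examples

Write $\|\cdot\|$ for the Euclidean norm, and define

$$\Theta(C,b,s)=\{\beta:\|\beta\|_0\le s,\ C\beta=b\},\qquad 
\mathcal R(C,s)=\sup_b\,\inf_{\hat\beta}\,\sup_{\beta\in\Theta(C,b,s)}\mathsf E\|\hat\beta-\beta\|^2$$

in model (2). We call a nonempty set $\Theta(C,b,s)$ a *fiber*, and $b$ ranges over the fibers. The estimator knows $C$, $b$ and $s$. A positive multiple of a fiber is again a fiber.

### 2.1 Revealing Coefficients

Let $C=[\mathbf I_m\ \ 0]$. If every entry of $b$ is nonzero, a $k$-sparse problem remains, with risk about $2h$. This is the favorable case noted by James *et al.* (2013), and it requires knowing part of the support. If $b=0$, an $s$-sparse problem remains. So this matrix gives no first-order gain in $\mathcal R(C,s)$.

### 2.2 One Coefficient and One Constraint

Let $m=s=1$. For $C=(1,\dots,1)$ the fiber is $\{be_1,\dots,be_p\}$, where the $e_j$ are the coordinate vectors. The risk is about $2\log p$, as counting supports suggests.

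For $C=(\epsilon,\epsilon^2,\dots,\epsilon^p)$ with $\epsilon$ small, the fiber is $\{b\epsilon^{-j}e_j:j\le p\}$. When $b\neq0$ it still has $p$ points. However, all but at most one of them are either very close to zero or far above the noise, and the risk stays bounded as $p$ grows. Many supports may be feasible without being hard to tell apart at a distance that matters.

## 3. The Geometry of Sparse Solutions

Let $[p]=\{1,\dots,p\}$. For $W\subseteq[p]$, let $x_W$ agree with $x$ on $W$ and vanish elsewhere, and let $\mathbb R^W$ be the vectors supported on $W$. For a $p\times p$ matrix $Q$, let $Q_W$ be the principal submatrix indexed by $W$.

### 3.1 A Graded Constraint Matrix

Let $G\in\mathbb R^{m\times p}$ have columns $g_1,\dots,g_p$. When $|A|=m-1$, let $\xi_A$ be a unit normal to the span of $\{g_j:j\in A\}$. The next lemma is a known consequence of Hall's theorem (see Dau *et al.*, 2014; Brakensiek *et al.*, 2023).

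**Lemma 1 (Generic Normals).** *For almost every $G$, any $m$ columns are independent and the following holds. If sets $A_1,\dots,A_L$ of size $m-1$ satisfy $|\bigcap_{\ell\in E}A_\ell|\le m-|E|$ for every nonempty $E\subseteq[L]$, then $\xi_{A_1},\dots,\xi_{A_L}$ are linearly independent.*

Fix such a $G$ and set

$$C_\epsilon=G\,\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^p).\tag{4}$$

Any $m$ columns of $C_\epsilon$ are independent. It therefore satisfies the rank assumption behind (3) at every vector with exactly $s$ nonzero entries. A typical system $C_\epsilon\beta=b$ has $\binom pm$ solutions that are $m$-sparse, but locally they have a simple shape.

**Lemma 2 (Few Lines).** *Fix $\Delta,\delta>0$. For all sufficiently small $\epsilon$, every subset of every $\Theta(C_\epsilon,b,m)$ with diameter at most $\Delta$ lies within distance $\delta$ of a union of $2m$ lines.*

**Lemma 3 (Covering the Fibers).** *Fix $\delta\in(0,1)$. For all sufficiently small $\epsilon$, the following holds for every $s\in\{m,\dots,p\}$, every $b$ and every $r>0$. The part of $\Theta(C_\epsilon,b,s)$ in any ball of radius $r$ can be covered by at most*

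$$N=2m(k+1)\binom pk(5/\delta)^{k+1}\tag{5}$$

*balls of radius $\delta r$.*

Lemmas 1–3 are proved in Appendix A.

### 3.2 Hard Priors for an Arbitrary Matrix

For a lower bound, one might vary $k$ coefficients freely and solve for $m$ others. However, the solved coefficients are also observed, and they may reveal which free coefficients were used. We therefore randomize the whole support by volume sampling (Avron and Boutsidis, 2013).

**Lemma 4 (A Random Sparse Subspace).** *Let $C$ be any $m\times p$ matrix, with $k\ge1$ and $p\ge2s$, and put $D=p-m$. There is a random $s$-set $S$, determining a $k$-dimensional subspace $F\subseteq\ker C\cap\mathbb R^S$ with orthogonal projection $Q$, such that for every $J\subseteq[p]$,*

$$\mathsf E\det Q_J\le(k/D)^{|J|},\qquad \Pr(J\subseteq S)\le\prod_{j\in J}\pi_j.\tag{6}$$

*Here the $\pi_j\ge0$ are constants with $\sum_j\pi_j\le2s$.*

Next we choose a long vector near $F$ that puts little energy on any set of coordinates that sees only a few directions of $F$.

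**Lemma 5 (A Balanced Vector).** *Let $Q$ be the orthogonal projection onto a $k$-dimensional subspace $F\subseteq\mathbb R^p$. Let $H\subseteq[p]$, $a>0$ and $\eta\in(0,1)$. There is an $x\in\mathbb R^p$ such that*

$$\|x_W\|^2\le2\log\det(\mathbf I+aQ_{W\setminus H})\ \text{ for all }W\subseteq[p],\qquad \|x-Qx\|^2\le\eta\|x\|^2,\tag{7}$$

*and*

$$\|x\|^2\ge2\,(k-2\eta^{-1}\operatorname{tr}Q_H)\log(1+a\eta/2).\tag{8}$$

Lemmas 4 and 5 are proved in Appendix B. The second proof combines the tight-set argument for polymatroids (Edmonds, 1970) with a walk in the style of Beck and Fiala (1981).

For a finitely supported random vector $\theta$, let $\mathcal I(\theta)=I(\theta;\theta+z)$ be its mutual information with the observation in (2). This is at most $\mathsf E\|\theta\|^2/2$. Near equality means that $\theta$ cannot be estimated at a slightly lower signal strength.

**Lemma 6 (Hard Priors).** *Let $C$ be any $m\times p$ matrix with $p\ge2s$. In each case below there are a fixed $\beta^0$ and a finitely supported random $\theta\in\ker C$ such that $\beta^0+\theta$ is $s$-sparse and $\|\beta^0\|^2,\|\theta\|^2\le2d$.*

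*(a) If $k\ge1$ and $p/s\to\infty$, one can take $d=h$, $\beta^0=0$ and $\mathcal I(\theta)\ge(1-o(1))d$.*

*(b) If $m\to\infty$, one can take $d=\log m$ and $\mathcal I(\theta)\ge(1-o(1))d$.*

*(c) In general, one can take $d=1$ and $\mathcal I(\theta)\ge c$ for an absolute constant $c>0$.*

*The $o(1)$ terms are uniform in $C$.*

The proof is in Appendix C. Parts (b) and (c) use the block cancellation behind the generalized Singleton bound of Shangguan and Tamo (2020), with added control of Euclidean distances.

## 4. Statistical Properties: Error Bounds

Let $\mathcal R^*(p,s,m)=\inf_{C\in\mathbb R^{m\times p}}\mathcal R(C,s)$. Our main result is proved in Appendix D.

**Theorem 1 (Optimal Risk under Orthogonal Design).** *For $\delta\in(0,1/5)$ and all sufficiently small $\epsilon$, with $N$ as in (5),*

$$\mathcal R(C_\epsilon,s)\le\frac{2\log(4N)}{1-5\delta}.\tag{9}$$

*If $p/s\to\infty$ and $h+\log m\to\infty$, then*

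$$(2-o(1))\max\{h,\log m\}\ \le\ \mathcal R^*(p,s,m)\ \le\ (2+o(1))(h+\log m).\tag{10}$$

For $1\le k\le p/e$ we have $h\ge\log p$. Moreover, $\log p=\log(p/k)+\log k=o(h)$ if $k\to\infty$. This gives the following.

**Corollary 1 (Sharp Constants).** *Suppose $p/s\to\infty$. If $s-m\to\infty$, or if $m<s$ and $\log m=o(\log p)$, then*

$$\mathcal R^*(p,s,m)\sim2(s-m)\log\frac{p}{s-m}.$$

*If $m=s\to\infty$, then $\mathcal R^*(p,s,s)\sim2\log s$.*

When $k\ge1$ is bounded and $\log m\asymp\log p$, we obtain the order but not the constant. The two sides of (10) then differ by a factor of at most $1+1/k+o(1)$.

We now turn to $n$ independent and identically distributed observations from (1).

**Assumption 1 (Covariates).** *The distribution of $X$ is known. It has mean zero and covariance at least $\kappa_\ell\mathbf I$ with $\kappa_\ell>0$, and $\mathsf Ee^{v^TX}\le e^{\kappa_u\|v\|^2/2}$ for all $v$.*

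**Assumption 2 (Link Function).** *The scale $\phi>0$ is known, and $0<\psi''\le M_\psi$ on $\mathbb R$.*

These cover linear and logistic regression. Define $\mathcal R_n(C,s)$ in the same way as $\mathcal R(C,s)$, using these data and restricting each fiber to $\|\beta\|\le1$.

**Theorem 2 (Optimal Rate for GLMs).** *There is an absolute constant $c_0$ such that, under Assumptions 1 and 2, for all $n\ge1$, $1\le m\le s$ and $p\ge c_0s$,*

$$\inf_{C\in\mathbb R^{m\times p}}\mathcal R_n(C,s)\asymp
\begin{cases}
\min\Big\{1,\ \dfrac{s-m}{n}\log\dfrac p{s-m}\Big\},&m<s,\\[2ex]
\min\Big\{1,\ \dfrac{\log(2s)}n\Big\},&m=s.
\end{cases}$$

*The implied constants depend only on $\psi,\phi,\kappa_\ell,\kappa_u$. A matrix of the form (4) attains the rate.*

The proof is in Appendix E. At $m=s$, the requirement of order $s\log p$ observations can thus be lowered to order $\log(2s)$, and no further.

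**The Constrained Lasso:** In model (2), the PAC estimate is

$$\hat\beta_\lambda=\arg\min\{\tfrac12\|y-\gamma\|^2+\lambda\|\gamma\|_1:\ C\gamma=b\},\qquad b=C\beta.$$

**Theorem 3 (Lower Bound for PAC).** *Suppose $s\to\infty$, $p/s\to\infty$ and $m\le s$. For every $C\in\mathbb R^{m\times p}$ there is a $\beta$ with exactly $s$ nonzero entries such that*

$$\mathsf E\inf_{\lambda\ge0}\|\hat\beta_\lambda-\beta\|^2\ge(2-o(1))\,s\log(p/s),$$

*where $o(1)$ is uniform in $C$.*

The proof, in Appendix F, builds on the volume argument of Do Ba *et al.* (2010) and the large-signal argument of Bellec (2018). Theorem 3 is consistent with the rate (3). It shows that the factor of two suggested by (3) is absent from the worst-case risk over $s$-sparse vectors. For the matrix (4) with $m=s$, PAC has worst-case risk at least about $2s\log(p/s)$, while the minimax risk is about $2\log s$.

## 5. Conclusion

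We have found how far the rate (3) can be improved by choosing both the constraints and the estimator. In the regimes of Section 4, the effective sparsity becomes $s-m$, and a cost of order $\log s$ remains at $m=s$.

These results describe limits of what is possible. The matrix (4) has an exponentially large range of column scales, and we use $b$ exactly. Our estimators come with no guarantee on running time. The lower bounds concern the worst right-hand side, which can be taken to be $b=0$ when $m<s$. Natural next questions are lower bounds for each fixed $b$, the constant left open after Corollary 1, and efficient algorithms.

## A. Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* A normal can be computed by cofactors, which are polynomials in $G$. The hypothesis forces $L\le m$, so there are finitely many families. It suffices to give, for each family, one matrix with nonzero maximal minors and independent normals.

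Put zeros in row $\ell$ at the positions $A_\ell$ for $\ell\le L$, and distinct indeterminates elsewhere. Every nonempty all-zero block $E\times J$ has $|E|+|J|\le m$. By Hall's theorem, each maximal minor is a nonzero polynomial. Choose values that make them all nonzero. The normals are then $\pm e_1,\dots,\pm e_L$. □

*Proof of Lemma 2.* By scaling, assume $\Delta=1$ and $\delta<1$. Constants in $O(\cdot)$ and $\asymp$ depend only on $G$ and $\delta$.

Let $j(\beta)$ be the last index at which $|\beta_j|\ge\delta/(2\sqrt p)$, or $0$ if there is none. Call $\beta$ and $\beta'$ *neighbors* if $j(\beta)=j(\beta')=j\ge1$ and $\|(\beta-\beta')_{[j-1]}\|\le\delta/2$. All neighbors of $\beta$, including $\beta$ itself, lie within $\delta$ of the line $\beta_{[j-1]}+\mathbb Re_j$.

**Claim:** For small $\epsilon$, uniformly in $b$, the following holds. Among any $m+1$ vectors $\beta^\ell\in\Theta(C_\epsilon,b,m)$ with $j_\ell=j(\beta^\ell)\ge1$ and $|\beta^\ell_{j_\ell}|\le3$, two are neighbors.

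Choose an $(m-1)$-set $A_\ell$ that excludes $j_\ell$ and contains the rest of the support of $\beta^\ell$. With $\xi_\ell=\xi_{A_\ell}$,

$$|\xi_\ell^Tb|=\epsilon^{j_\ell}\,|\beta^\ell_{j_\ell}|\,|\xi_\ell^Tg_{j_\ell}|\asymp\epsilon^{j_\ell}.\tag{11}$$

The $m+1$ normals are dependent. Relabel so that $\xi_1,\dots,\xi_L$ is a minimal dependent family and $j_1\le\dots\le j_L$. Note that $L\ge2$.

By Lemma 1, some nonempty $E\subseteq[L]$ has $T=\bigcap_{\ell\in E}A_\ell$ of size at least $m-|E|+1$. The space $V=\{g_j:j\in T\}^\perp$ has dimension at most $|E|-1$ and contains $\xi_\ell$ for every $\ell\in E$. Minimality gives $E=[L]$, and $\xi_2,\dots,\xi_L$ is a basis of $V$.

Only finitely many such bases can occur. Hence (11) shows that the projection of $b$ on $V$ is $O(\epsilon^{j_2})$. Since $\xi_1\in V$, we get $\epsilon^{j_1}=O(\epsilon^{j_2})$. For small $\epsilon$ this forces $j_1=j_2$. Call this index $j$.

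We can now write $b=C_\epsilon w+O(\epsilon^j)$ with $w\in\mathbb R^T$. For $\ell=1,2$, the vector $\beta^\ell-w$ is supported on the $m$-set $A_\ell\cup\{j\}$, and $C_\epsilon(\beta^\ell-w)=O(\epsilon^j)$. Inverting those columns of $G$ gives $\beta^\ell_i-w_i=O(\epsilon^{j-i})$. Thus $\beta^1_i-\beta^2_i=O(\epsilon)$ for all $i<j$, which proves the claim.

By taking a maximal family with no two neighbors, we see that any set of solutions satisfying the hypotheses of the claim lies within $\delta$ of $m$ lines.

Now let $U\subseteq\Theta(C_\epsilon,b,m)$ have diameter at most $1$. Let $j_0$ be the last index at which some member of $U$ exceeds $3$ in absolute value, or $0$ if there is none. If $j_0\ge1$, every member has $|\beta_{j_0}|>2$. So $j(\beta)\ge j_0$ throughout $U$.

The claim applies directly to the members with $j(\beta)>j_0$, which need $m$ lines. For the members with $j(\beta)=j_0\ge1$, add a common multiple of $e_{j_0}$ to bring that coordinate into $[1,2]$. This preserves the supports and $j(\beta)$, and the shifted vectors solve a common system. They need $m$ more lines. If instead $j_0=0$, the members with $j(\beta)=0$ are within $\delta$ of the origin and need one line. □

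*Proof of Lemma 3.* By scaling, take $r=1$. Let $U$ be the part of the fiber in the ball, and fix $\beta^0\in U$. The set $H=\{j:|\beta^0_j|>2\}$ lies in the support of every member of $U$.

Given $\beta\in U$, extend its support to an $s$-set. Let $A$ be the first $m$ elements of that set and $K$ the last $k$. Then $K\cap H$ is a final segment of $H$, so $v=\beta^0_{K\cap H}$ takes at most $k+1$ values as $\beta$ varies. The vector $w=\beta_K-v$ has $\|w\|_\infty\le4$.

Let $e\in\mathbb R^A$ solve $C_\epsilon e=C_\epsilon w$. Since $A$ precedes $K$, we have $e=O(\epsilon)$. Take $\epsilon$ small enough that $\|e\|\le\delta/4$ always. The vector $\alpha=\beta_A+e$ is $m$-sparse and satisfies

$$C_\epsilon\alpha=b-C_\epsilon v,\qquad \|\alpha-(\beta^0-v)\|=\|\beta-\beta^0-w+e\|\le7\sqrt p.$$

For each $v$, Lemma 2 with $\Delta=14\sqrt p$ places these vectors $\alpha$ within $\delta/4$ of $2m$ lines. Hence $\beta=\alpha-e+\beta_K$ is within $\delta/2$ of the sum of one such line and $\mathbb R^K$.

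There are at most $2m(k+1)\binom pk$ of these affine subspaces, each of dimension at most $k+1$. The projection of the unit ball on each is covered by $(5/\delta)^{k+1}$ balls of radius $\delta/2$. Doubling their radii covers $U$. □

## B. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $P$ be the orthogonal projection onto a $D$-dimensional subspace of $\ker C$. The determinantal measure of $P$ (Lyons, 2003) gives a random $D$-set $B$ with

$$\Pr(J\subseteq B)=\det P_J,\qquad \Pr(J\cap B=\emptyset)=\det(\mathbf I-P)_J.$$

Choose a uniform $k$-subset $K$ of $B$. Put $T=B\setminus K$, $S=[p]\setminus T$ and $F=\operatorname{range}(P)\cap\mathbb R^S$. Each value of $T$ has probability $\det P_T/\binom Dk$. So $P_T$ is almost surely invertible, $\dim F=k$, and

$$Q=P-P_{\cdot,T}\,P_T^{-1}P_{T,\cdot}.$$

If $J$ meets $T$, then $\det Q_J=0$. Otherwise the Schur complement formula gives $\det Q_J=\det P_{T\cup J}/\det P_T$. Summing over the $(D-k)$-sets $T_0$ disjoint from $J$, we obtain for $|J|\le k$

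$$\mathsf E\det Q_J=\frac{\sum_{T_0}\Pr(T_0\cup J\subseteq B)}{\binom Dk}
=\frac{\binom{D-|J|}{k-|J|}}{\binom Dk}\Pr(J\subseteq B)\le\Big(\frac kD\Big)^{|J|}.$$

For $|J|>k$ the determinant vanishes.

If $J\subseteq S$, some $J_1\subseteq J$ avoids $B$ and the rest of $J$ lies in $K$. By Hadamard's inequality,

$$\Pr(J\subseteq S)\le\sum_{J_1\subseteq J}(k/D)^{|J\setminus J_1|}\prod_{j\in J_1}(1-P_{jj})=\prod_{j\in J}\pi_j,$$

where $\pi_j=1-P_{jj}+k/D$. Finally, $\sum_j\pi_j=m+kp/D\le2s$. □

*Proof of Lemma 5.* The function $f(W)=2\log\det(\mathbf I+aQ_{W\setminus H})$ is submodular by the Hadamard–Fischer inequality. Call $x$ *feasible* if it satisfies (7), as $x=0$ does. Call $W$ *tight* for $x$ if $\|x_W\|^2=f(W)$. If $W$ and $W'$ are tight for a feasible $x$, then

$$\|x_{W\cup W'}\|^2\ge f(W)+f(W')-f(W\cap W')\ge f(W\cup W').$$

So each feasible $x$ has a largest tight set. Choose $x$ for which this set, $W^*$, has the greatest possible size.

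Suppose a unit vector $u\in F$ has $\|u_{W^*}\|^2\le\eta$, and put $v=u-u_{W^*}\ne0$. Since $\|Qv\|\ge u^Tv=\|v\|^2$,

$$\|v-Qv\|^2\le\|v\|^2(1-\|v\|^2)\le\eta\|v\|^2.$$

The quadratic form $w\mapsto\|w-Qw\|^2-\eta\|w\|^2$ is therefore nonpositive at both $x$ and $v$. After replacing $v$ by $-v$ if necessary, its cross term is also nonpositive. The form is then nonpositive at $x+tv$ for every $t\ge0$.

Increase $t$ until some $W\not\subseteq W^*$ first becomes tight. This must happen because $v\ne0$. The coordinates in $W^*$ have not changed, so we obtain a feasible vector with a larger tight set. This is a contradiction.

Let the columns of $V\in\mathbb R^{p\times k}$ be an orthonormal basis of $F$, and put $M(W)=V^T\mathrm{diag}(\mathbf 1_W)V$. We have shown that $M(W^*)\succeq\eta\mathbf I$, and hence $M(W^*\setminus H)\succeq\eta\mathbf I-M(H)$. At most $2\eta^{-1}\operatorname{tr}Q_H$ eigenvalues of $M(H)$ exceed $\eta/2$. So at least $k-2\eta^{-1}\operatorname{tr}Q_H$ eigenvalues of $M(W^*\setminus H)$ are at least $\eta/2$. Now (8) follows from

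$$\|x\|^2\ge f(W^*)=2\log\det\{\mathbf I+aM(W^*\setminus H)\}.\qquad\square$$

## C. Proof of Lemma 6

We use three standard facts here and in the next two appendices (see Polyanskiy and Wu, 2025).

First, let $\mathrm{mmse}(\gamma)$ be the Bayes risk for estimating $\theta$ from $\sqrt\gamma\,\theta+z$. It is nonincreasing, and Guo *et al.* (2005) show that

$$\frac{d}{d\gamma}\mathcal I(\sqrt\gamma\,\theta)=\tfrac12\mathrm{mmse}(\gamma).\tag{12}$$

In particular, $\mathcal I(\sqrt\gamma\,\theta)$ is concave in $\gamma$.

Second, let $V$ be jointly distributed with $\theta$, and let $\hat\theta$ be a function of $V$. The chain rule and the bound $\mathcal I(\theta)\le\mathsf E\|\theta\|^2/2$, applied to $\theta-\hat\theta$ given $V$, yield

$$\mathcal I(\theta)\le I(\theta;V)+\tfrac12\mathsf E\|\theta-\hat\theta\|^2.\tag{13}$$

Third, the Donsker–Varadhan inequality states that $\mathsf E\,\Phi(U,V)\le I(U;V)+\log\mathsf E_\otimes e^{\Phi(U,V)}$, where $\mathsf E_\otimes$ uses the product of the marginals.

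**Part (a).** Let $\rho=p/s$. Every $o(1)$ below is bounded by a function of $\rho$ alone that tends to zero.

*Step 1: the prior.* Draw $S$ and $Q$ from Lemma 4. For each outcome, choose $x$ by Lemma 5 with

$$a=D/k-1,\qquad\eta=1/\log\rho,\qquad H=\{j:\pi_j>\rho^{-1/2}\}.$$

Set $\theta=Qx$, an $s$-sparse vector in $\ker C$. By (7), $x$ is supported on $S\setminus H$, and

$$\|\theta\|^2\le\|x\|^2\le2k\log(1+a)\le2h.$$

Since $|H|\le2s\sqrt\rho$, (6) gives $\mathsf E\operatorname{tr}Q_H\le4k/\sqrt\rho$. Also $a\ge p/(2k)$ and $p/k\ge\rho$, so $\log(1+a\eta/2)\ge(1-o(1))\log(p/k)$. Thus (8) gives

$$\mathsf E\|x\|^2\ge(2-o(1))h.\tag{14}$$

*Step 2: small coordinates.* We compare $x$ with a posterior draw, as in work on all-or-nothing transitions (Niles-Weed and Zadik, 2020). Let $y=x+z$. Draw $x'$ from the law of $x$ given $y$, conditionally independently of $x$, and put $z'=y-x'$. The pairs $(x,z)$ and $(x',z')$ are exchangeable, and

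$$I(x';(x,z))=I(x';y)=\mathcal I(x)\le h.$$

We apply the Donsker–Varadhan inequality twice, with $U=x'$ and $V=(x,z)$. Under $\mathsf E_\otimes$, the vectors $x',x,z$ are independent.

Let $\tau=\sqrt{\log\rho}$, and define

$$W=\{j:x_j^2>\tau\},\qquad Z=\sum_{j\notin W}x_j^2\,\mathbf 1\{x'_j\ne0\}.$$

Define $W'$ and $Z'$ by exchanging $x$ and $x'$. Note that $|W|\le2h/\tau$.

For $j\notin W$ with $x_j\ne0$, we have $\pi_j\le\rho^{-1/2}$ and $e^{\tau x_j^2/4}-1\le\rho^{1/4}\tau x_j^2/4$. Write $e^{\tau Z/4}$ as a product over $j$, expand it, and apply the second bound in (6) to the support of $x'$. This gives

$$\mathsf E_\otimes[e^{\tau Z/4}\mid x]\le\prod_{j\notin W}\{1+\pi_j(e^{\tau x_j^2/4}-1)\}\le\exp(\rho^{-1/4}\tau h/2).$$

Consequently,

$$\mathsf EZ'=\mathsf EZ\le4h/\tau+2h\rho^{-1/4}=o(h).\tag{15}$$

*Step 3: the information in $x$.* Take

$$\Phi=\tfrac12\|x'_W\|^2+z^Tx'_{W^c}-\tfrac12\|x'_{W^c}\|^2.$$

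For any fixed set $W_0$, (7) and the first bound in (6) give

$$\mathsf Ee^{\|x'_{W_0}\|^2/2}\le\sum_{J\subseteq W_0\setminus H}a^{|J|}\,\mathsf E\det Q_J\le(1+ak/D)^{|W_0|}\le2^{|W_0|}.$$

Integrating over $z$ first, we obtain $\mathsf E_\otimes e^\Phi\le2^{2h/\tau}$. Hence $\mathcal I(x)\ge\mathsf E\Phi-o(h)$.

Under the joint law, substitute $z=x'+z'-x$ to get

$$\Phi=\tfrac12\|x'\|^2+z'^Tx'-x_{W^c}^Tx'-z'^Tx'_W.$$

The second term has mean zero. The third has absolute value at most $\sqrt{2hZ}$. For the fourth, split $W$ into $W\cap W'$ and $W\setminus W'$:

$$|z'^Tx'_W|\le\sqrt{2h}\,\|z'_{W'}\|+\|z'_W\|\sqrt{Z'}.$$

Since $z'$ is independent of $x'$, we have $\mathsf E\|z'_{W'}\|^2\le2h/\tau$. Also

$$\mathsf E\|z'_W\|^2\le2\mathsf E\|z_W\|^2+2\mathsf E\|x-x'\|^2\le4h/\tau+16h.$$

By (15) and the Cauchy–Schwarz inequality, the third and fourth terms have expectation $o(h)$. With (14), this proves $\mathcal I(x)\ge(1-o(1))h$.

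*Step 4: passing to $\theta$.* Let $t=\sqrt\eta$, and let $z_1,z_2$ be independent standard Gaussian vectors. The sum of the observations $\theta+z_1$ and $(x-\theta)+\sqrt t\,z_2$ is $x$ plus noise of variance $1+t$. By concavity, data processing, and subadditivity of information over independent channels,

$$\frac{\mathcal I(x)}{1+t}\le\mathcal I\Big(\frac x{\sqrt{1+t}}\Big)\le\mathcal I(\theta)+\frac{\mathsf E\|x-\theta\|^2}{2t}\le\mathcal I(\theta)+\sqrt\eta\,h.$$

This proves (a).

**Parts (b) and (c).** For $1\le q\le m$, the space $\ker C\cap\mathbb R^{[m+q]}$ contains a $q$-dimensional subspace. Take vectors $u_1,\dots,u_L$ of equal length in that subspace, and disjoint $q$-sets $E_1,\dots,E_L\subseteq[m+q]$. Put

$$\beta^0=-\sum_{\ell=1}^L(u_\ell)_{E_\ell}.$$

Then $\beta^0+u_\ell$ is supported on $[m+q]\setminus E_\ell$, so it is $m$-sparse. Averaging over cyclic relabelings of the sets shows that one labeling has $\|\beta^0\|\le\|u_1\|$. Let $\theta$ be uniform on $\{u_1,\dots,u_L\}$.

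For (c), take $q=1$, $L=2$ and unit vectors $u_2=-u_1$.

For (b), take $q=\lceil\log^2m\rceil$, $L=\lfloor m/q\rfloor$ and $t=3/\sqrt{\log m}$. Two independent uniform unit vectors in $\mathbb R^q$ have inner product above $t$ with probability at most $e^{-qt^2/2}\le m^{-9/2}$. By a union bound, we can choose the $u_\ell$ with $\|u_\ell\|^2=2\log L$ and $u_\ell^Tu_i\le2t\log L$ for $i\ne\ell$. With $\ell$ uniform on $[L]$,

$$\mathcal I(\theta)=\log L-\mathsf E\log\sum_{i=1}^L\exp\{z^Tu_i-\tfrac12\|u_i-u_\ell\|^2\}.$$

The terms with $i\ne\ell$ have total expectation at most $L^{2t}$. Use $\log(A+B)\le|\log A|+\log(1+B)$, with $A$ the term $i=\ell$, and then Jensen's inequality:

$$\mathcal I(\theta)\ge\log L-\sqrt{2\log L}-\log(1+L^{2t})=(1-o(1))\log m.\qquad\square$$

## D. Proof of Theorem 1

**Lower bound.** Use Lemma 6(a) if $k\ge1$, and Lemma 6(b) if $k=0$. In both cases $d=\max\{h,\log m\}$ eventually, and $\mathcal I(\theta)\ge(1-\zeta)d$ for some positive $\zeta\to0$.

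Put $\gamma=1-\sqrt\zeta$. The prior $\sqrt\gamma(\beta^0+\theta)$ lies in one fiber and has Bayes risk $\gamma\,\mathrm{mmse}(\gamma)$. By (12) and $\mathcal I(\sqrt\gamma\,\theta)\le\gamma d$,

$$\mathcal R(C,s)\ge\gamma\,\mathrm{mmse}(\gamma)\ge\frac{2\gamma}{1-\gamma}\{\mathcal I(\theta)-\gamma d\}\ge2(1-\sqrt\zeta)^2d.$$

**Upper bound.** Take $\epsilon$ as in Lemma 3, and let $R=\mathcal R(C_\epsilon,s)\le p$. We may assume $R>0$. By the minimax theorem (Johnstone, 2019, Chapter 4), the minimax squared error over a subset of $\mathbb R^p$ in model (2) is the supremum of the Bayes risks of finitely supported priors on that subset. Let $\theta$ have such a prior on a fiber.

Split the observation into $y_0=\sqrt\delta\,\theta+z_0$ and $y_1=\sqrt{1-\delta}\,\theta+z_1$, with independent noises. The pair is statistically equivalent to $\theta+z$. By (12),

$$\tfrac12(1-\delta)\,\mathrm{mmse}(1)\le\mathcal I(\theta)-\mathcal I(\sqrt\delta\,\theta)=I(\theta;y_1\mid y_0).\tag{16}$$

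Let $\bar\theta=\mathsf E[\theta\mid y_0]$ and $r^2=R/\delta$. Since $\sqrt\delta\,\theta$ also lies in a fiber, $\mathsf E\|\theta-\bar\theta\|^2\le r^2$. The positive integer $J=1+\lfloor\|\theta-\bar\theta\|/r\rfloor$ therefore satisfies $\mathsf EJ^2\le4$. Its mean is at most $2$, so its entropy is at most $\log4$, by comparison with the geometric distribution.

Given $y_0$ and $J$, apply Lemma 3 to the ball of radius $Jr$ about $\bar\theta$. Let $\hat\theta$ be the center of the first covering ball that contains $\theta$. Then

$$I(\theta;\hat\theta\mid y_0)\le\log(4N),\qquad\mathsf E\|\theta-\hat\theta\|^2\le4\delta^2r^2=4\delta R.$$

By (13), applied given $y_0$, the right side of (16) is at most $\log(4N)+2\delta R$. Taking the supremum over priors and fibers gives

$$(1-\delta)R\le2\log(4N)+4\delta R,$$

which is (9).

Finally, $\log(4N)\le h+\log m+c(k+1)\log(1/\delta)$ for an absolute constant $c$. Also $k+1\le1+h/\log(p/s)=o(h+\log m)$. Letting $\delta\to0$ slowly proves (10). □

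## E. Proof of Theorem 2

Let $\mathsf P_\beta$ be the law of one observation. For $\|\beta\|,\|\beta'\|\le1$, put $u=X^T\beta$ and $v=X^T\beta'$. The Kullback–Leibler divergence and the Hellinger distance $d_H$ satisfy

$$\mathrm{KL}(\mathsf P_\beta,\mathsf P_{\beta'})=\frac{\mathsf E[\psi(v)-\psi(u)-\psi'(u)(v-u)]}{\phi}\le\frac{M_\psi\kappa_u}{2\phi}\|\beta-\beta'\|^2,\tag{17}$$

$$d_H^2(\mathsf P_\beta,\mathsf P_{\beta'})=\mathsf E\Big[1-\exp\Big\{-\frac{\psi(u)+\psi(v)-2\psi((u+v)/2)}{2\phi}\Big\}\Big].$$

The last integrand lies between $0$ and $M_\psi(u-v)^2/(8\phi)$. When $|u|,|v|\le T$, it is at least $c_T(u-v)^2$ for some $c_T>0$, because $\psi''$ is continuous and positive. For a large constant $T$, Assumption 1 and the Cauchy–Schwarz inequality give

$$\mathsf E[(u-v)^2\mathbf 1\{\max(|u|,|v|)>T\}]\le\kappa_\ell\|\beta-\beta'\|^2/2.$$

Hence $d_H(\mathsf P_\beta,\mathsf P_{\beta'})\asymp\|\beta-\beta'\|$ on the unit ball.

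**Upper bound.** We use the theorem of Le Cam (1973) and Birgé (1983); see also Polyanskiy and Wu (2025, Chapter 32). Suppose that, for every $r>0$, each Hellinger ball of radius $r$ in a model is covered by $N\ge2$ balls of radius $r/2$. Then some estimator with values in the model has $\mathsf Ed_H^2\le c(\log N)/n$ uniformly over the model, with $c$ absolute.

Lemma 3, with a small constant $\delta$, supplies this hypothesis on each fiber. For $p\ge c_0s$, we have $\log N=O(h)$ if $k\ge1$ and $\log N=O(\log(2s))$ if $k=0$. The zero estimator has risk at most $1$. This proves the upper bound.

**Lower bound.** Let $C$ be arbitrary and $c_0$ sufficiently large. Lemma 6 gives a prior with $\mathcal I(\theta)\ge c_1d$, for an absolute $c_1>0$. If $k\ge1$, part (a) gives $d=h$. If $k=0$, part (b) for large $m$ and part (c) otherwise give $d\asymp\log(2s)$.

Put $c_2=M_\psi\kappa_u/\phi$ and $t^2=\min\{1/(8d),\,c_1/(2c_2n)\}$. Then $\beta=t(\beta^0+\theta)$ lies in one fiber and in the unit ball. Comparing with $\mathsf P_{t\beta^0}$ in (17) gives

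$$I(\theta;\text{data})\le c_2nt^2d\le c_1d/2.$$

Apply (13) with $\hat\theta=\hat\beta/t-\beta^0$. Every estimator satisfies $\mathsf E\|\hat\beta-\beta\|^2\ge c_1t^2d\asymp\min\{1,d/n\}$. □

## F. Proof of Theorem 3

Fix $\eta\in(0,1/7)$, and put $K=\lceil\eta^{-2}\rceil$ and $\Lambda=\sqrt{2\log(p/s)}$. Let $\mathcal V_t$ be the vectors with $t$ entries equal to $\pm1$ and the rest zero, and let $T_t(z)=\max_{v\in\mathcal V_t}z^Tv$.

For $t\in\{s,Ks\}$ we have $\mathsf ET_t=(1+o(1))t\Lambda$. The upper bound is $\sqrt{2t\log|\mathcal V_t|}$. The lower bound follows by taking the largest $|z_j|$ in each of $t$ disjoint blocks of size $\lfloor p/t\rfloor$.

The norm $\nu(e)=\max\{\|e\|_1/s,\|e\|_\infty\}$ satisfies $\|e\|\le\sqrt s\,\nu(e)$ and $|z^Te|\le\nu(e)T_s(z)$. Its quotient on $\mathbb R^p/\ker C$ is a norm in at most $m$ dimensions. By the volume bound for covering numbers, each $\mathcal V_t$ with $t\le Ks$ splits into at most $M=(1+4K/\eta)^m$ classes such that, for $v,v'$ in one class,

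$$v-v'+e\in\ker C\quad\text{for some }e\text{ with }\nu(e)\le\eta.\tag{18}$$

Note that $\log M=o(s\Lambda^2)$.

*The signal.* Take $t=\lfloor s/2\rfloor$. The fraction of $\mathcal V_t$ whose support meets a given $t$-set in more than $\eta s$ places is at most $2^t(t/p)^{\eta s}$. This is eventually below $1/M$. So the largest class contains two vectors whose supports meet in at most $\eta s$ places. For large $s$, their difference $\sigma$ satisfies

$$\|\sigma\|_0\le s,\qquad\|\sigma\|_1\ge(1-3\eta)s,\qquad\|\sigma\|^2\le(1+2\eta)s.$$

Let $\beta$ equal $\mu\sigma$ on the support of $\sigma$, with $\mu>0$ large. Add arbitrary nonzero entries so that $\|\beta\|_0=s$.

*A feasible direction.* Now take $t=Ks$. Let $g(z)$ be the maximum of $z^Tv$ over the largest class of $\mathcal V_t$. By symmetry, the maximizer over all of $\mathcal V_t$ is uniform and independent of $T_t$. Hence $g$ is at least the median of $T_t$ with probability at least $1/(2M)$. Both functions are $\sqrt t$-Lipschitz, so Gaussian concentration gives

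$$\mathsf Eg\ge\mathsf ET_t-\sqrt t-\sqrt{2t\log(2M)}=(1-o(1))Ks\Lambda.$$

Let $v^+$ and $v^-$ attain $g(z)$ and $g(-z)$, and put $w=(1-5\eta)(v^+-v^-)/(2K)$. Then $\|w\|_1\le(1-5\eta)s$ and $\|w\|\le\eta\sqrt s$. Two applications of (18) give an $e$ with $\nu(e)\le2\eta$ such that $u=w-\sigma+e\in\ker C$. We have $\|u\|\le(1+4\eta)\sqrt s$ and

$$z^Tu\ \ge\ \Xi:=\frac{1-5\eta}{2K}\{g(z)+g(-z)\}-z^T\sigma-2\eta T_s(z).$$

Moreover, $\mathsf E\,\Xi\ge(1-7\eta-o(1))s\Lambda$.

*Optimality conditions.* For each $\lambda\ge0$, some subgradient $\omega$ of $\|\cdot\|_1$ at $\hat\beta_\lambda$ satisfies

$$(\hat\beta_\lambda-\beta)^Tu=z^Tu-\lambda\,\omega^Tu.$$

If $\|\hat\beta_\lambda-\beta\|<\mu$, then $\omega$ agrees with the signs of $\sigma$ on the support of $\sigma$. In that case $\omega^Tu\le\|w\|_1-\|\sigma\|_1+\|e\|_1\le0$. It follows that

$$\inf_{\lambda\ge0}\|\hat\beta_\lambda-\beta\|\ge\min\Big\{\mu,\ \frac{\Xi}{(1+4\eta)\sqrt s}\Big\}.$$

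The variable $\Xi$ is integrable and does not depend on $\mu$. Taking $\mu$ large and applying Jensen's inequality gives

$$\mathsf E\inf_{\lambda\ge0}\|\hat\beta_\lambda-\beta\|^2\ge\Big(\frac{1-7\eta}{1+4\eta}-o(1)\Big)^2\,2s\log(p/s).$$

Letting $\eta\to0$ slowly completes the proof. □

## References

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications* **34**, 1464–1499.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* **3**, 1–8.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **65**, 181–237.

Brakensiek, J., Gopi, S., and Makam, V. (2023). Generic Reed–Solomon codes achieve list-decoding capacity. *Proceedings of STOC*. arXiv:2206.05256.

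Candès, E. J. and Davenport, M. A. (2013). How well can we estimate a sparse vector? *Applied and Computational Harmonic Analysis* **34**, 317–323.

Dau, S. H., Song, W., and Yuen, C. (2014). On the existence of MDS codes over small fields with constrained generator matrices. *Proceedings of ISIT*.

Do Ba, K., Indyk, P., Price, E., and Woodruff, D. P. (2010). Lower bounds for sparse recovery. *Proceedings of SODA*. arXiv:1106.0365.

Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992). Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B* **54**, 41–81.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

Fletcher, A. K., Rangan, S., and Goyal, V. K. (2012). Ranked sparse signal support detection. *IEEE Transactions on Signal Processing* **60**, 5919–5931.

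Giryes, R., Plan, Y., and Vershynin, R. (2015). On the effective measure of dimension in the analysis cosparse model. *IEEE Transactions on Information Theory* **61**, 5745–5753.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* **51**, 1261–1282.

James, G. M., Paulson, C., and Rusmevichientong, P. (2013). Penalized and constrained regression. Manuscript, University of Southern California.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* **1**, 38–53.

Lyons, R. (2003). Determinantal probability measures. *Publications Mathématiques de l'IHÉS* **98**, 167–212.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *Advances in Neural Information Processing Systems* **33**.

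Polyanskiy, Y. and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57**, 6976–6994.

Sankaranarayanan, M., Hrytsenko, Y., Rotter, J. I., Sofer, T., and Mukherjee, R. (2025). Asymptotic inference for constrained regression. arXiv:2512.12953.

Shangguan, C. and Tamo, I. (2020). Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. *Proceedings of STOC*.

Shi, P., Zhang, A., and Li, H. (2016). Regression analysis for microbiome compositional data. *Annals of Applied Statistics* **10**, 1019–1040.
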